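\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PG}{\mathcal{P}_G}
\newcommand{\AG}{\mathcal{A}_G}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Rh}{\hat R}
\newcommand{\Lh}{\widehat L}
\newcommand{\eps}{\varepsilon}

\title{Sharp Regret and a Few-Shot Oracle Inequality for\\ Symmetry-Aware Covariance Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thornton's Best-Matched Group procedure shrinks the sample covariance of $N$ observations in dimension $M$ toward its average over a group. The intensity and the group, taken from a library $\cG$, are chosen by $K$-fold likelihood cross-validation. The known regret bound has order $\sqrt{\log|\cG|/N}+M^2/N$ and holds for large $N$. For the same procedure and regret, with $K$ fixed, balanced folds and $N$ at least a constant multiple of $M$, we obtain the order $\min\{M^2/N,\ M^4/(qN^2)+M^3/N^2\}$, where $q$ is a curvature constant. The size of the library does not enter, and the condition number enters only through an exponentially small term. Explicit limit laws show that both branches are attained. We then bound the Kullback--Leibler loss of the matrix that the procedure returns. For data obeying a Hanson--Wright inequality, it satisfies an oracle inequality over all groups in the library and all intensities, with leading constant $(1+\eps)K/(K-1)$ and a dimension-free remainder of order $K\log(K|\cG|)/(\eps N)$. Here $M$ may be exponentially large in $N$. The proof uses a sharp deterministic inequality between the loss of a refitted estimator and the losses of its training-fold versions.
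\end{abstract}

\section{Introduction}

When the dimension $M$ is not small relative to the sample size $N$, the sample covariance $\Rh$ has to be regularized. \citet{lw} shrink it toward a multiple of the identity. If the population covariance $\Sigma$ is invariant under a known group $G$, one can instead use the group average $\PG(\Rh)$, studied by \citet{andersson} and, in high dimension, by \citet{shah}. \citet{graczyk} select a permutation group by Bayesian methods. \citet{thornton} combines shrinkage and symmetry in the family
\[
(1-\alpha)\Rh+\alpha\,\PG(\Rh),\qquad \alpha\in[0,1],\quad G\in\cG .
\]
His Best-Matched Group (BMG) procedure chooses $(\hat\alpha,\hat G)$ by $K$-fold cross-validation of the Gaussian negative log-likelihood (NLL), and then refits on the whole sample.

The main guarantee for BMG is Theorem~3.21 of that paper. It concerns the regret $\Reg(\alpha,G)$, the excess population NLL of $(1-\alpha)\Sigma+\alpha\PG(\Sigma)$, and states that
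\begin{equation}\label{eq:old}
\E\Reg(\hat\alpha,\hat G)\le C'\sqrt{\frac{\log|\cG|}{N}}+C\,\frac{M^2}{N}
\end{equation}
for sub-Gaussian data and sufficiently large $N$. The constants depend on $K$, on the extreme eigenvalues of $\Sigma$ and on a curvature constant $c_B$. We strengthen this theorem in three ways, leaving the procedure unchanged.

First, the term in $|\cG|$ can be deleted, and the regret decays like $N^{-2}$. If $K$ is fixed, the fold sizes differ by at most one and $N\ge CM$, then Corollary~\ref{cor:mean} gives
\begin{equation}\label{eq:new}
\E\Reg(\hat\alpha,\hat G)\le C\min\Big\{\frac{M^2}{N},\ \frac{M^4}{qN^2}+\frac{M^3}{N^2}\Big\}+e^{-cN}M\log\kappa .
\end{equation}
Here $q\ge c_B/2$, $\kappa$ is the condition number of $\Sigma$, and $c,C$ do not depend on $\cG$, $q$ or $\kappa$. The underlying Theorem~\ref{thm:regret} holds simultaneously for all compact subgroups of $O(M)$. It also covers unequal folds and every $K$ up to leave-one-out.

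Second, this is the true order of the regret. Theorem~\ref{thm:limit} finds the limit law of $N^2\Reg(\hat\alpha,\hat G)$ and gives lower bounds that match both branches of \eqref{eq:new}.

Third, we treat the few-shot regime $N<M$, for which BMG was designed and about which \eqref{eq:old} is silent. We also bound the loss of the returned matrix $\hat\Sigma$, which, unlike the regret, includes the estimation error. Theorem~\ref{thm:oracle} is an oracle inequality for this loss, under a concentration assumption on quadratic forms. By Corollary~\ref{cor:rate}, for fixed $K$ and a fixed confidence level,
\[
D(\Sigma\|\hat\Sigma)\le(1+\eps)\frac{K}{K-1}\,D(\Sigma\|\PG(\Sigma))+C_\eps\,\frac{d_G+\log|\cG|}{N}
\]
for any given $G\in\cG$, once $N$ exceeds a constant multiple of $m_G+\log(M|\cG|)$. Here $D$ is the Gaussian Kullback--Leibler divergence, $d_G$ is the dimension of the invariant model, and $m_G$ is the largest multiplicity of an irreducible representation.

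General results on cross-validation do not give these bounds. The likelihood oracle inequality of \citet{vdl} needs densities bounded away from zero and infinity. \citet{boileau} select among finitely many covariance estimators in Frobenius loss, for bounded data, with a remainder that carries a factor $M^2$. The finite-sample bounds in both papers concern estimators fitted on the training folds. Passing to the refitted estimator usually takes a further hypothesis, such as stability \citep{lecue} or an inequality between full-sample and training-fold losses \citep{birge}. Lemma~\ref{lem:refit} proves an inequality of the latter kind for the Gaussian NLL, which is not convex in the covariance. The constant $K/(K-1)$ also appears, for a different reason, in the least-squares density bounds of \citet{arlot}. \citet{nembe} selects among nested cyclic symmetries of a covariance surface in $L^2$ loss, and \citet{daehlen} give first-order limit theory for cross-validated tuning. Our handling of the continuum of intensities adapts the ordered-process idea of \citet{kneip} and \citet{cao}.

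Section~\ref{sec:background} sets out the procedure and the two performance criteria. Section~\ref{sec:theory} contains the results, each with its proof. Section~\ref{sec:discussion} sorts them by sample-size regime and states their limitations, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\subsection{Notation and group averaging}

Let $x_1,\dots,x_N$ be independent copies of a centered vector $x\in\mathbb R^M$ with covariance $\Sigma\succ0$. Put $z=\Sigma^{-1/2}x$ and $\Rh=N^{-1}\sum_i x_ix_i^\top$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

A \emph{group} means a compact subgroup of $O(M)$. This includes finite groups acting orthogonally, and $O(M)$ itself, which gives the Ledoit--Wolf target. The Reynolds projection $\PG(A)=\int_G gAg^\top dg$ is the Frobenius-orthogonal projection onto the algebra $\AG$ of matrices commuting with $G$. It preserves the semidefinite order, and
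\begin{equation}\label{eq:module}
\tr(BA)=\tr(B\,\PG(A)),\qquad \PG(BAB)=B\,\PG(A)B\qquad(B\in\AG).
\end{equation}
We write $d_G$ for the dimension of the space of symmetric matrices in $\AG$, and
\[
T_{\alpha,G}(A)=(1-\alpha)A+\alpha\,\PG(A).
\]

Let $h(y)=y-1-\log y$. The Gaussian NLL and Kullback--Leibler divergence are
\[
\ell(S;A)=\tfrac12\log\det S+\tfrac12\tr(S^{-1}A),\qquad
D(A\|S)=\ell(S;A)-\ell(A;A)=\tfrac12\tr h(S^{-1/2}AS^{-1/2}).
\]
Both are $+\infty$ when $S$ is singular. The divergence is unchanged when one congruence is applied to both arguments. From $h(y)=\int_1^y(1-1/s)\,ds$, together with $h(e^s)\ge s^2/2$ for $s\ge0$, one gets for all $y>0$
\begin{equation}\label{eq:h}
\begin{gathered}
(1-y)_+^2\le2h(y),\qquad |y-1|\le\sqrt{2h(y)}+h(y),\\
\min\{y-1,1\}^2\le4h(y),\qquad (y-2)_+\le2h(y).
\end{gathered}
\end{equation}

\subsection{The BMG selection procedure}

Split the sample into $K\ge2$ folds of sizes $n_k=p_kN$, and measure their imbalance by $b=\max_k n_k/\min_k n_k-1$. We assume $b\le1$; any other fixed bound only changes constants. Thus $1/(2K)\le p_k\le2/3$. Let $R_k$ be the sample covariance of fold $k$ and $V_k$ that of the remaining observations. The held-out score is
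\[
\Lh(\alpha,G)=\frac1K\sum_{k=1}^K\ell\big(T_{\alpha,G}(V_k);R_k\big).
\]
As in Theorem~3.21 of \citet{thornton}, $(\hat\alpha,\hat G)$ is a measurable minimizer of $\Lh$ over $[0,1]\times\cG$. If the minimum is not attained, we set $\hat\alpha=0$. The procedure returns
\[
\hat\Sigma=T_{\hat\alpha,\hat G}(\Rh).
\]
BMG also has a rank prefilter that does not look at the data, and $\cG$ denotes the library left after it.

The value $\Lh(0):=\Lh(0,G)$ does not depend on $G$. Call $(\alpha,G)$ \emph{competitive} if $\Lh(\alpha,G)\le\Lh(0)$. The BMG choice is competitive, as is the result of any partial search that includes $\alpha=0$.

\subsection{Regret and loss}

The population criterion of \citet{thornton} is $L_{\rm pop}(\alpha;G)=\ell(T_{\alpha,G}(\Sigma);\Sigma)$. Its minimum is $\ell(\Sigma;\Sigma)$, so the regret in \eqref{eq:old} is
\[
\Reg(\alpha,G)=D\big(\Sigma\,\|\,T_{\alpha,G}(\Sigma)\big).
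\]
The \emph{loss} of the procedure is $D(\Sigma\|\hat\Sigma)$, its excess NLL on a new observation. We measure the mismatch of a group by
\[
\Delta_G=\Reg(1,G),\qquad q_G=\inf_{0<\alpha\le1}\frac{\Reg(\alpha,G)}{\alpha^2},\qquad Q_G=\|H_G\|_F^2,
\]
where $H_G=\Sigma^{-1/2}\PG(\Sigma)\Sigma^{-1/2}-I$. The curvature hypothesis behind \eqref{eq:old} is $L'_{\rm pop}(\alpha;G)\ge c_B\alpha$, and it implies $q_G\ge c_B/2$.

\section{Theory}\label{sec:theory}

Sections~\ref{sec:path}--\ref{sec:limit} treat the regret, and Sections~\ref{sec:refit}--\ref{sec:rates} treat the loss.

\subsection{Setup and assumptions}

We use one of two conditions, stated with the usual Orlicz norms.
\begin{itemize}
\item[(S)] $\|\langle z,v\rangle\|_{\psi_2}\le\sigma$ for all unit vectors $v$.
\item[(Q)] $\|z^\top Az-\tr A\|_{\psi_1}\le\sigma^2\|A\|_F$ for all symmetric $A$.
\end{itemize}
The hypotheses of \eqref{eq:old} imply (S). Condition (Q) implies (S) with a different $\sigma$. By the Hanson--Wright inequality \citep{rv}, (Q) holds when $x$ is a linear image of a vector with independent, standardized, uniformly sub-Gaussian coordinates. In particular it holds for every Gaussian $x$, with an absolute $\sigma$. In this section, $c$ and $C$ denote positive constants that depend only on $\sigma$.

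Let $\cE_n=n^{-1}\sum_{i\le n}z_iz_i^\top-I$ and $s\ge1$. Under (Q), Bernstein's inequality \citep[Theorem~2.8.2]{vershynin} shows that for fixed symmetric $A$, with probability at least $1-e^{-s}$,
\begin{equation}\label{eq:bern}
|\tr(A\cE_n)|\le C\|A\|_F\big(\sqrt{s/n}+s/n\big).
\end{equation}
Under (S), fix weights $|c_i|\le1$ and a subspace $L$ of dimension $d$. Bernstein's inequality on a $1/4$-net of size $9^d$ shows that with probability at least $1-e^{-s}$,
\begin{equation}\label{eq:op}
\sup_{v\in L,\ \|v\|=1}\Big|\frac1n\sum_{i\le n}c_i\big(\langle z_i,v\rangle^2-1\big)\Big|\le C\Big(\sqrt{\frac{d+s}{n}}+\frac{d+s}{n}\Big).
\end{equation}
We also use Kadison's inequality: if $\Gamma$ is a positive linear map with $\Gamma(I)=I$, then $\Gamma(X)^2\preceq\Gamma(X^2)$ for symmetric $X$ \citep[Theorem~2.3.2]{bhatia}.

\subsection{Structural results for the shrinkage path}\label{sec:path}

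Fix $G$ and $\alpha$. For $A\succ0$ define
\begin{equation}\label{eq:JSE}
\begin{gathered}
\rho_A=D(A\|T_{\alpha,G}(A)),\qquad J=A^{-1/2}\PG(A)A^{-1/2},\\
S=(1-\alpha)I+\alpha J,\qquad E=\alpha JS^{-1}=I-(1-\alpha)S^{-1}.
\end{gathered}
\end{equation}
The matrices $J,S,E$ commute, $0\preceq E\preceq I$, and $\rho_\Sigma=\Reg(\alpha,G)$.

\begin{lemma}[Shrinkage path]\label{lem:path}
Let $j_1,\dots,j_M$ be the eigenvalues of $J$, and let $f_a(j)=(j-1)/(1-a+aj)$.
\begin{itemize}
\item[(a)] $\tr J^{-1}=M$ and $\rho_A=\frac12\int_0^\alpha a\sum_i f_a(j_i)^2\,da$.
\item[(b)] If $(1-\eta)\Sigma\preceq A\preceq(1+\eta)\Sigma$ with $\eta\le1/2$, then
\[
\rho_A\le C(\rho_\Sigma+\alpha^2M\eta^2),\qquad \rho_\Sigma\le C(\rho_A+\alpha^2M\eta^2).
\]
\item[(c)] $\tr S^{-1}\le M$, $\ \|I-S^{-1}\|_1\le4\sqrt{M\rho_A}$, and $\alpha M\le\tr E\le\alpha M+4\sqrt{M\rho_A}$.
\end{itemize}
\end{lemma}

\begin{proof}
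(a) The first identity is \eqref{eq:module} with $B=\PG(A)^{-1}$. For the second, put $s_i=1-\alpha+\alpha j_i$ and differentiate $\rho_A=\frac12\sum_i h(1/s_i)$ in $\alpha$.

(b) The bounds on $A$ pass to $\PG(A)$. By the min-max principle, the ordered eigenvalues $j$ for $A$ and $j'$ for $\Sigma$ satisfy $j=rj'$ with $1/\gamma\le r\le\gamma:=(1+\eta)/(1-\eta)$. Since $j-1=r(j'-1)+(r-1)=(j'-1)+(r-1)j'$, we have
\[
|j-1|\le\gamma|j'-1|+(\gamma-1)\min\{1,j'\}.
\]
Also $\gamma(1-a+aj)\ge1-a+aj'\ge\min\{1,j'\}$. Hence $|f_a(j)|\le\gamma^2|f_a(j')|+\gamma(\gamma-1)$, and likewise with $j$ and $j'$ exchanged. Now apply (a).

(c) Convexity gives $1/s_i\le1-\alpha+\alpha/j_i$, so $\tr S^{-1}\le M$ by (a). Therefore $\|I-S^{-1}\|_1\le2\sum_i(1-1/s_i)_+$, which is at most $4\sqrt{M\rho_A}$ by Cauchy--Schwarz and \eqref{eq:h}. Finally, $\tr E=\alpha M+(1-\alpha)\tr(I-S^{-1})$.
\end{proof}

For $A=\Sigma$ we have $j_i\le\kappa$, so part (a) gives
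\begin{equation}\label{eq:q}
\frac{Q_G}{4\kappa^2}\le q_G\le\frac{Q_G}{4},\qquad \Reg(\alpha,G)\le\Delta_G=\tfrac12\log\det J\le\tfrac M2\log\kappa .
\end{equation}
In particular, $q_G>0$ whenever $\Sigma\notin\AG$.

\subsection{Decomposition of the held-out score}

Suppose that all $V_k$ are positive definite, and take $A=\Rh$ in \eqref{eq:JSE}. Whiten by $\Rh$:
\[
X_k=\Rh^{-1/2}R_k\Rh^{-1/2}-I,\qquad W_k=\Rh^{-1/2}V_k\Rh^{-1/2}=I-\frac{p_k}{1-p_k}X_k .
\]
Then $\sum_kp_kX_k=0$. In these coordinates $\PG$ and $T_{\alpha,G}$ become the positive maps
\[
\Psi(X)=\Rh^{-1/2}\PG(\Rh^{1/2}X\Rh^{1/2})\Rh^{-1/2},\qquad \Phi(X)=(1-\alpha)X+\alpha\Psi(X),
\]
with $\Psi(I)=J$ and $\Phi(I)=S$. Put $S_k=\Phi(W_k)$ and
\[
w_k=\frac1{K(1-p_k)},\qquad \nu_k=\frac{p_k}{K(1-p_k)^2},\qquad \bar X=\sum_kw_kX_k,
\]
\[
\phi_k=\tr(W_k^{-1}X_k^2)-\tr\big(S_k^{-1}\Phi(X_k)S^{-1}X_k\big).
\]

\begin{lemma}[Score decomposition]\label{lem:score}
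We have the identity
\begin{equation}\label{eq:score}
\Lh(\alpha,G)-\Lh(0)=\frac1K\sum_k\rho_{V_k}-\frac12\tr\big((I-S^{-1})\bar X\big)-\frac12\sum_k\nu_k\phi_k .
\end{equation}
If $\frac12I\preceq W_k\preceq\frac32I$ for all $k$ and $\sum_k\nu_kX_k^2\preceq vI$, then $\sum_k\nu_k\phi_k\le12\,v\tr E$.
\end{lemma}

\begin{proof}
Write $\ell(\,\cdot\,;R_k)$ as $\ell(\,\cdot\,;V_k)$ plus a term linear in $R_k-V_k$. After whitening, $R_k-V_k$ becomes $X_k/(1-p_k)$. So the left side of \eqref{eq:score} equals
\[
\frac1K\sum_k\rho_{V_k}-\frac12\sum_kw_k\tr\big((W_k^{-1}-S_k^{-1})X_k\big).
\]
The resolvent identity gives
\[
W_k^{-1}-S_k^{-1}=I-S^{-1}+\frac{p_k}{1-p_k}\big(W_k^{-1}X_k-S_k^{-1}\Phi(X_k)S^{-1}\big),
\]
and \eqref{eq:score} follows.

For the inequality we may assume $0<\alpha<1$, by continuity. Write $\phi_k=\phi_k'-\phi_k''$, where
\[
\phi_k'=\tr(W_k^{-1}X_k^2)-(1-\alpha)\tr(S_k^{-1}X_kS^{-1}X_k),\qquad
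\phi_k''=\alpha\tr\big(S_k^{-1}\Psi(X_k)S^{-1}X_k\big).
\]

\emph{The terms $\phi_k'$.} Let $E_k=W_k^{-1}-(1-\alpha)S_k^{-1}$ and $\beta=\alpha/(1-\alpha)$. By the Woodbury identity and $W_k\preceq\frac32I$,
\[
0\preceq W_kE_kW_k=\big(W_k^{-1}+(\beta\Psi(W_k))^{-1}\big)^{-1}\preceq\tfrac32\big(I+(\beta J)^{-1}\big)^{-1}=\tfrac32E .
\]
Since $W_k$ and $X_k$ commute, $W_k^{-1}X_k^2W_k^{-1}\preceq4X_k^2$. Hence $\tr(E_kX_k^2)\le6\tr(EX_k^2)$. The second trace in $\phi_k'$ is nonnegative, so replacing its coefficient $1-\alpha$ by $(1-\alpha)^2$ gives an upper bound:
\begin{align*}
\phi_k'&\le\tr(W_k^{-1}X_k^2)-\tr\big((W_k^{-1}-E_k)X_k(I-E)X_k\big)\\
&\le\tr(W_k^{-1}X_kEX_k)+\tr(E_kX_k^2)\le8\tr(EX_k^2).
\end{align*}
Thus $\sum_k\nu_k\phi_k'\le8v\tr E$.

\emph{The terms $\phi_k''$.} Let $Y_k=J^{-1/2}\Psi(X_k)J^{-1/2}$. Kadison's inequality for the map $J^{-1/2}\Psi(\cdot)J^{-1/2}$ gives $\sum_k\nu_kY_k^2\preceq vI$. The matrix $F_k=S^{1/2}S_k^{-1}S^{1/2}$ has norm at most $2$, because $S_k\succeq S/2$. We have
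\[
\phi_k''=\tr\big(F_kE^{1/2}Y_kE^{1/2}S^{-1/2}X_kS^{-1/2}\big).
\]
If $\alpha\le1/2$, then $\|S^{-1}\|\le2$, so $|\phi_k''|\le4\|E^{1/2}Y_k\|_F\|E^{1/2}X_k\|_F$. Cauchy--Schwarz in $k$ gives $\sum_k\nu_k|\phi_k''|\le4v\tr E$. If $\alpha>1/2$, we use $\|E\|\le1$ to get $|\phi_k''|\le2\|Y_kS^{-1/2}\|_F\|X_kS^{-1/2}\|_F$. Cauchy--Schwarz and Lemma~\ref{lem:path}(c) then give
\[
\sum_k\nu_k|\phi_k''|\le2v\tr S^{-1}\le2vM\le4v\tr E .\qedhere
\]
\end{proof}

Two features of this lemma drive the next theorem. Its hypotheses do not involve $G$, so no union bound over the library is needed. And $\bar X=0$ for equal folds, so the fluctuation of order $N^{-1/2}$ cancels exactly.

\subsection{Regret of the group selection}

\begin{theorem}[Regret bound, uniform over all groups]\label{thm:regret}
Assume {\rm(S)}. Let $2\le K\le N$ and $t\ge1$, and suppose that $u:=(M+\log K+t)/N\le c$. With probability at least $1-e^{-t}$, every competitive pair $(\alpha,G)$, with $G$ any compact subgroup of $O(M)$, satisfies
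\begin{equation}\label{eq:regret}
\Reg(\alpha,G)\le CMu\Big(\min\Big\{1,\frac{Mu}{q_G}\Big\}+u+b^2\Big)
\end{equation}
and $D(\Sigma\|T_{\alpha,G}(\Rh))\le CMu$.
\end{theorem}

\begin{proof}
\emph{The event.} Let $\bar w=\sum_kw_k\le3$ and $a_k=w_k-\bar wp_k$. Then $\sum_ka_k=0$, and since $\sum_kp_kX_k=0$,
\[
\bar X=\sum_ka_kX_k=\Rh^{-1/2}\Big(\sum_ka_k(R_k-\Sigma)\Big)\Rh^{-1/2}.
\]
If $p_j\ge p_k$, then $1\le p_j(1-p_j)/(p_k(1-p_k))\le1+b$. So the numbers $w_k/p_k$ lie within a factor $1+b$ of each other. As $\bar w$ is a weighted mean of them, $|a_k|\le3bp_k$. Each observation therefore has weight at most $3b/N$, in absolute value, in the last sum.

Apply \eqref{eq:op} with $d=M$ and $s=t+\log(2K+2)$ to this sum, to $\Rh$, and to each $V_k$ and $R_k$. With probability at least $1-e^{-t}$, the matrices $\Rh$ and $V_k$ all lie between $(1-\eta)\Sigma$ and $(1+\eta)\Sigma$, where $\eta=C\sqrt u\le1/5$, and
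\[
\|\bar X\|\le Cb\sqrt u,\qquad \zeta:=\max_k\|X_k\|\le C\big(\sqrt{Ku}+Ku\big).
\]
We work on this event, which does not depend on $(\alpha,G)$. On it, $\frac12I\preceq W_k\preceq\frac32I$.

Clearly $\sum_kp_kX_k^2\preceq\zeta^2I$. Since $I+X_k\succeq0$, we also have
\[
\sum_kp_kX_k^2=\sum_kp_kX_k(I+X_k)\preceq\zeta\sum_kp_k(I+X_k)=\zeta I .
\]
Now $\min\{\zeta,\zeta^2\}\le CKu$ and $\nu_k\le9p_k/K$, so Lemma~\ref{lem:score} applies with $v=Cu$.

\emph{The regret.} For a competitive pair, Lemmas~\ref{lem:score} and~\ref{lem:path}(c) give
\[
\frac1K\sum_k\rho_{V_k}\le C\alpha Mu+C(u+b\sqrt u)\sqrt{M\rho_{\Rh}} .
\]
Put $y=\Reg(\alpha,G)+\alpha Mu$. Applying Lemma~\ref{lem:path}(b) on both sides yields $y\le C\alpha Mu+C(u+b\sqrt u)\sqrt{My}$. Hence
\[
\Reg(\alpha,G)\le CMu(\alpha+u+b^2).
\]
The bound $\alpha\le1$ gives one branch of \eqref{eq:regret}. For the other, $q_G\alpha^2\le\Reg(\alpha,G)$ implies $CMu\alpha\le\frac12\Reg(\alpha,G)+C^2M^2u^2/(2q_G)$.

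\emph{The loss.} The matrix $T_{\alpha,G}(\Rh)$ lies between $(1\pm\eta)T_{\alpha,G}(\Sigma)$. So the ordered eigenvalues of $T_{\alpha,G}(\Rh)^{-1}\Sigma$ are those of $T_{\alpha,G}(\Sigma)^{-1}\Sigma$ multiplied by factors $r$ with $|r-1|\le2\eta$. By \eqref{eq:h},
\[
h(r\lambda)=h(\lambda)+h(r)+(r-1)(\lambda-1)\le C\big(h(\lambda)+\eta^2\big).
\]
The loss is thus at most $C(\Reg(\alpha,G)+Mu)\le CMu$.
\end{proof}

\begin{corollary}[Expected regret of BMG]\label{cor:mean}
Assume {\rm(S)} and $u_0:=(M+\log K)/N\le c$. For any library, put $q=\inf\{q_G:G\in\cG,\ \Sigma\notin\AG\}$. Then
\[
\E\Reg(\hat\alpha,\hat G)\le CMu_0\Big(\min\Big\{1,\frac{Mu_0}{q}\Big\}+u_0+b^2\Big)+e^{-cN}M\log\kappa .
\]
The term $b^2$ may be omitted if the fold sizes differ by at most one and $K^2\le MN$.
\end{corollary}

\begin{proof}
Groups with $\Sigma\in\AG$ have zero regret. For the others, integrate \eqref{eq:regret} over $1\le t\le cN$, using $u\le(1+t)u_0$. On the remaining event, of probability at most $e^{-cN}$, use \eqref{eq:q}. Under the last hypothesis, $b\le2K/N$, so $b^2\le4u_0$.
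\end{proof}

This proves \eqref{eq:new}. For folds that are merely comparable, it gives \eqref{eq:old} with $C'=0$ and with no curvature hypothesis.

\subsection{Limit laws and lower bounds}\label{sec:limit}

Let $Z_1,\dots,Z_K$ be independent centered Gaussian symmetric matrices with $\operatorname{Var}\tr(AZ_k)=2\|A\|_F^2$ for symmetric $A$. Let $\bar Z$ be their mean and $Z_k^\circ=Z_k-\bar Z$. Let $\Psi_G$ be the map $\Psi$ with $\Sigma$ in place of $\Rh$, and set
\[
\mathcal Q_G(X)=2\tr(H_GX^2)+\tr X^2-\tr\big(X\Psi_G(X)\big),\qquad
\xi_G=\frac{K}{(K-1)^2}\sum_k\mathcal Q_G(Z_k^\circ).
\]

\begin{theorem}[Sharpness of the regret bound]\label{thm:limit}
Let the data be Gaussian and the folds equal. Fix $M$ and $K$, and let $N\to\infty$.
\begin{itemize}
\item[(a)] If $\Sigma$ is fixed, $\cG$ is finite and $\Sigma\notin\AG$ for all $G\in\cG$, then
\[
N^2\Reg(\hat\alpha,\hat G)\ \Rightarrow\ \max_{G\in\cG}\frac{(\xi_G)_+^2}{4Q_G},
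\]
and
\[
\liminf_{N\to\infty}N^2\,\E\Reg(\hat\alpha,\hat G)\ge\max_{G\in\cG}\frac{(M(M+1)-2d_G)^2}{4Q_G}.
\]
\item[(b)] Let $\cG=\{G\}$ and $r=M(M+1)/2-d_G\ge1$. Let $\Sigma=I+B/\sqrt N$, where $B$ is symmetric, $\PG(B)=0$ and $\|B\|_F^2=r$. Then $\liminf_N N\,\E\Reg(\hat\alpha,G)\ge cr$ for an absolute $c>0$.
\end{itemize}
\end{theorem}

\begin{proof}
In \eqref{eq:score} we now have $\bar X=0$ and $\nu_k=(K-1)^{-2}$. In both parts, the central limit theorem gives $\sqrt{N/K}\,\Sigma^{-1/2}(R_k-\Sigma)\Sigma^{-1/2}\Rightarrow Z_k$, and hence $\sqrt NX_k\Rightarrow\sqrt KZ_k^\circ$, jointly in $k$.

(a) View $\phi_k$ as a quadratic form in $X_k$ whose coefficients are smooth functions of $(\alpha,\Rh,V_k)$. The form vanishes identically at $\alpha=0$, and its $\alpha$-derivative at $(0,\Sigma,\Sigma)$ is $\mathcal Q_G$. Together with Lemma~\ref{lem:path}(a), this gives
\[
N^2\big(\Lh(a/N,G)-\Lh(0)\big)\Rightarrow\tfrac14a^2Q_G-\tfrac12a\xi_G,\qquad N^2\Reg(a/N,G)\to\tfrac14a^2Q_G,
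\]
uniformly for bounded $a\ge0$ and jointly in $G$.

Let $\hat\alpha_G$ minimize $\Lh(\cdot,G)$. Since $q_G>0$, Theorem~\ref{thm:regret} shows that $N\hat\alpha_G$ is tight. Therefore $N\hat\alpha_G\Rightarrow(\xi_G)_+/Q_G$. The rescaled gain $N^2(\Lh(0)-\Lh(\hat\alpha_G,G))$ and the rescaled regret $N^2\Reg(\hat\alpha_G,G)$ then converge jointly to the same variable $(\xi_G)_+^2/(4Q_G)$. BMG maximizes the gain, which proves the limit law.

Next, $\E Z_1^2=(M+1)I$. On symmetric matrices $\Psi_G$ is similar to $\PG$ and so has trace $d_G$, which gives $\E\tr(Z_1\Psi_G(Z_1))=2d_G$. Thus
\begin{equation}\label{eq:xi}
\E\xi_G=\frac{K}{K-1}\big(M(M+1)-2d_G+2(M+1)\tr H_G\big).
\end{equation}
We have $\tr H_G\ge0$, by $\tr J^{-1}=M$ and $j+1/j\ge2$. Fatou's lemma and Jensen's inequality finish (a).

(b) Write $\PG^\perp=\mathrm{Id}-\PG$. Now $S,S_k,W_k\to I$ and $\Psi\to\PG$ in probability. By \eqref{eq:score} and Lemma~\ref{lem:path}(a), $N(\Lh(\alpha,G)-\Lh(0))\Rightarrow\frac14\alpha^2\Lambda-\frac12\alpha\xi$ uniformly on $[0,1]$, where
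\[
\Lambda=\frac1K\sum_k\Big\|B+\frac{\sqrt K}{K-1}\sum_{j\ne k}\PG^\perp Z_j\Big\|_F^2,\qquad
\xi=\frac{K}{(K-1)^2}\sum_k\|\PG^\perp Z_k^\circ\|_F^2 .
\]
Hence $N\Reg(\hat\alpha,G)\Rightarrow\frac r4\min\{1,\xi/\Lambda\}^2$. Here $\E\Lambda=r+2rK/(K-1)\le5r$, and $\xi$ has the law of $2K(K-1)^{-2}\chi^2_{(K-1)r}$. Each of the events $\Lambda\le20r$ and $\xi\ge cr$ therefore has probability at least $3/4$. Fatou's lemma gives the claim.
\end{proof}

\begin{remark}[Matching orders]
Suppose that $\kappa$ is bounded and $d_G\le M(M+1)/4$ throughout the library. By \eqref{eq:q}, the lower bound in (a) has order $M^4/q$, and $M^3=O(M^4/q)$. The lower bound in (b) has order $M^2$. So both branches of \eqref{eq:new} are attained. The bracket in \eqref{eq:xi} is the constant $c(\Sigma,G)$ that \citet[Proposition~3.15]{thornton} found for the minimizer of the \emph{expected} score.
\end{remark}

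\subsection{Refitting on the full sample}\label{sec:refit}

Cross-validation scores the matrices $T_{\alpha,G}(V_k)$, while BMG returns $T_{\alpha,G}(\Rh)$, which is a weighted average of them. Jensen's inequality does not apply, because $S\mapsto D(\Sigma\|S)$ is not convex. The next lemma replaces it. From here on, $S$ and $S_k$ are no longer tied to \eqref{eq:JSE}.

\begin{lemma}[Refitting inequality]\label{lem:refit}
Let $B_1,\dots,B_K\succeq0$, and let $p_1,\dots,p_K\in(0,1)$ sum to one. Put $S=\sum_kp_kB_k$ and $S_k=(S-p_kB_k)/(1-p_k)$. For every $\Sigma\succ0$,
\[
D(\Sigma\|S)\le\frac1{K-1}\sum_{k=1}^KD(\Sigma\|S_k).
\]
The constant $1/(K-1)$ is best possible.
\end{lemma}

\begin{proof}
We may assume that all $S_k\succ0$ and, after a congruence, that $S=I$. Put $A_k=p_kB_k$. Then $\sum_kA_k=I$ and $I-A_k=(1-p_k)S_k$, so
\[
\Theta:=\sum_kA_kS_k^{-1}=\sum_kS_k^{-1}-(K-1)I .
\]
Let $(v_{ki})_i$ be an orthonormal eigenbasis of $A_k$, with eigenvalues $a_{ki}$, and let $s_{ki}$ be the corresponding eigenvalues of $S_k$. For a unit vector $e$, the weights $a_{ki}\langle v_{ki},e\rangle^2$ sum to one over $(k,i)$. So $\Theta\succ0$, and by concavity of the logarithm,
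\[
\log(e^\top\Theta e)\ge-\sum_{k,i}a_{ki}\langle v_{ki},e\rangle^2\log s_{ki}.
\]
Summing over an orthonormal eigenbasis of $\Theta$ gives $\log\det\Theta\ge-\sum_k\tr(A_k\log S_k)$. This step is the determinant inequality of Ball and Barthe \citep[see][]{barthe}.

Using $\tr(\Theta\Sigma)-M\ge\log\det(\Theta\Sigma)$ and $s\log s\ge s-1$, we obtain
\begin{align*}
2\sum_kD(\Sigma\|S_k)-2(K-1)D(\Sigma\|I)
&=\tr(\Theta\Sigma)-M-\log\det\Sigma+\sum_k\log\det S_k\\
&\ge\log\det\Theta+\sum_k\log\det S_k\\
&\ge\sum_k(1-p_k)\tr(S_k\log S_k)\\
&\ge\sum_k(1-p_k)\tr(S_k-I)=0 .
\end{align*}

For sharpness, take $M=1$, $B_1=1$ and $B_2=\dots=B_K=\Sigma=\beta\downarrow0$. Then $D(\Sigma\|S_1)=0$, while $D(\Sigma\|S)$ and the other $D(\Sigma\|S_k)$ all equal $\frac12\log(1/\beta)+O(1)$.
\end{proof}

\subsection{Group selection in the few-shot regime}

We need to control the score at all intensities at once, without putting a dimension-dependent term into the remainder. Monotonicity makes this possible.

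\begin{lemma}[Ordered families]\label{lem:ordered}
Assume {\rm(Q)}. Let $\mathcal F$ be a fixed set of positive semidefinite matrices, totally ordered by $\preceq$. Let $r>0$ and $1\le s\le n$. With probability at least $1-2e^{-s}$,
\[
|\tr(A\cE_n)|\le C\sqrt{s/n}\,\big(r+\|A\|_F^2/r\big)\qquad\text{for all }A\in\mathcal F .
\]
\end{lemma}

\begin{proof}
If $0\preceq A\preceq A'$, then $\|A'-A\|_F^2\le\|A'\|_F^2-\|A\|_F^2$, because $\tr(A(A'-A))\ge0$. Fix $\tau>0$ and $s'\ge1$, and consider the members of $\mathcal F$ with $\|A\|_F\le\tau$. At level $j\ge0$, divide $[0,\tau^2]$ into $4^j$ equal intervals, classify the members by the value of $\|A\|_F^2$, and choose a representative of each nonempty class. Each class has diameter at most $2^{-j}\tau$.

Every member is the sum of the successive differences of its representatives, starting from $0$. At level $j$ there are at most $4^j$ such differences, each of norm at most $2^{1-j}\tau$. Apply \eqref{eq:bern} to each of them with parameter $s'+3j+1$, and sum over $j$. With probability at least $1-e^{-s'}$,
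\[
\sup_{A\in\mathcal F,\ \|A\|_F\le\tau}|\tr(A\cE_n)|\le C\tau\big(\sqrt{s'/n}+s'/n\big).
\]
Now take $\tau=2^lr$ and $s'=2^ls$ for $l=0,1,\dots$. The failure probabilities sum to at most $2e^{-s}$, and the $l$th bound is at most $C4^lr\sqrt{s/n}$. For a given $A$, the least $l$ with $\|A\|_F\le2^lr$ satisfies $4^lr\le r+4\|A\|_F^2/r$.
\end{proof}

\begin{lemma}[Relative deviation along a segment]\label{lem:segment}
Assume {\rm(Q)}. Fix $S_0,S_1\succeq0$ and put $S_\alpha=(1-\alpha)S_0+\alpha S_1$. Let $R$ be the sample covariance of $n$ observations. Let $\eps\in(0,1]$ and $s\ge1$ satisfy $s+\log M\le c\eps^2n$. With probability at least $1-10e^{-s}$, for all $\alpha\in[0,1]$ with $S_\alpha\succ0$,
\[
\big|\tr\big((S_\alpha^{-1}-\Sigma^{-1})(R-\Sigma)\big)\big|\le\eps\,D(\Sigma\|S_\alpha)+\frac{Cs}{\eps n}.
\]
\end{lemma}

\begin{proof}
We may assume $S_0+S_1\succ0$, so that one congruence diagonalizes both $S_0$ and $S_1$. Then
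\[
\Sigma^{1/2}S_\alpha^{-1}\Sigma^{1/2}=\sum_{i=1}^M\omega_i(\alpha)\,v_iv_i^\top,
\]
where the $v_i$ are linearly independent unit vectors that do not depend on $\alpha$. Each $1/\omega_i$ is affine in $\alpha$, so each $\omega_i$ is monotone.

Put $U=\sum_iv_iv_i^\top$, $\gamma=\|U-I\|_F$ and $D_\alpha=D(\Sigma\|S_\alpha)$. Since $\tr U=M$,
\[
2D_\alpha=\sum_ih(\omega_i)+\tr h(U),\qquad \gamma^2=\sum_{i\ne j}\langle v_i,v_j\rangle^2 .
\]
Let $a_i=\min\{\omega_i-1,1\}\in[-1,1]$. By \eqref{eq:h}, for every admissible $\alpha$,
\begin{equation}\label{eq:three}
\gamma\le2\sqrt{D_\alpha}+2D_\alpha,\qquad \sum_i(\omega_i-2)_+\le4D_\alpha,\qquad \sum_ia_i^2\le8D_\alpha .
\end{equation}
The trace to be bounded is the inner product of $\cE_n$ with
\[
(U-I)+\sum_i(\omega_i-2)_+v_iv_i^\top+\sum_ia_iv_iv_i^\top .
\]
Put $\delta=\sqrt{s/n}$ and $\theta=\eps/C_1$, where $C_1$ is a large constant. If $c$ is small enough, then $\sqrt{(s+\log M)/n}\le\theta$.

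By \eqref{eq:bern}, the first matrix contributes at most $C\delta\gamma$, outside an event of probability $e^{-s}$. By \eqref{eq:bern} and a union bound, $\max_i|v_i^\top\cE_nv_i|\le C\theta$ outside another such event. The second matrix then contributes at most $C\theta D_\alpha$.

For the third matrix, separate the indices with nondecreasing $\omega_i$ from the others, and split each $a_i$ into its positive and negative parts. This writes the matrix as a signed sum of four positive semidefinite matrices. As $\alpha$ varies, each of them runs through a totally ordered family. Since $|a_i|\le1$, each has squared Frobenius norm at most $\sum_ia_i^2+\gamma^2\le8D_\alpha+\gamma^2$. Apply Lemma~\ref{lem:ordered} to the four families with $r=\gamma+\delta/\theta$. Outside an event of probability $8e^{-s}$, the contribution is at most $C(\delta\gamma+\delta^2/\theta+\theta D_\alpha)$.

Finally, \eqref{eq:three} and $\delta\le\theta$ give $\delta\gamma\le3\theta D_\alpha+\delta^2/\theta$. The total is at most $C(\theta D_\alpha+\delta^2/\theta)$, with $C$ independent of $C_1$. Take $C_1\ge C$.
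\end{proof}

The benchmark in the next theorem is the usual cross-validation oracle, which knows $\Sigma$ and minimizes
\[
\bar D(\alpha,G)=\frac1K\sum_kD\big(\Sigma\,\|\,T_{\alpha,G}(V_k)\big).
\]

\begin{theorem}[Oracle inequality for the returned estimator]\label{thm:oracle}
Assume {\rm(Q)}, and let $\cG$ be finite. Let $\eps\in(0,1]$ and $t\ge1$, and suppose that
\[
N\ge CK\eps^{-2}\big(\log(MK|\cG|)+t\big).
\]
For every $\Sigma\succ0$, with probability at least $1-e^{-t}$,
\[
D(\Sigma\|\hat\Sigma)\le(1+\eps)\frac{K}{K-1}\inf_{\alpha\in[0,1],\,G\in\cG}\bar D(\alpha,G)+\frac{CK\big(\log(K|\cG|)+t\big)}{\eps N}.
\]
\end{theorem}

\begin{proof}
For $S\succ0$,
\[
\ell(S;R_k)-\ell(\Sigma;R_k)=D(\Sigma\|S)+\tfrac12\tr\big((S^{-1}-\Sigma^{-1})(R_k-\Sigma)\big).
\]
For each $k$ and $G$, condition on $V_k$, which is independent of $R_k$. Apply Lemma~\ref{lem:segment} to the segment from $V_k$ to $\PG(V_k)$, with $\eps/2$ in place of $\eps$, with $s=t+\log(10K|\cG|)$, and with $n=n_k\ge N/(2K)$. Take a union bound and average over $k$. With probability at least $1-e^{-t}$,
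\[
\Big|\Lh(\alpha,G)-\frac1K\sum_k\ell(\Sigma;R_k)-\bar D(\alpha,G)\Big|\le\frac\eps4\bar D(\alpha,G)+\frac{CKs}{\eps N}
\]
whenever $\bar D(\alpha,G)$ is finite. Otherwise $\Lh(\alpha,G)=+\infty$ as well.

If $\bar D$ is identically infinite there is nothing to prove. If not, the last display shows that $\Lh$ tends to $+\infty$ whenever some $T_{\alpha,G}(V_k)$ approaches a singular matrix, so its minimum is attained. Comparing the minimizer with an arbitrary pair, and using $(1+\eps/4)/(1-\eps/4)\le1+\eps$, gives
\[
\bar D(\hat\alpha,\hat G)\le(1+\eps)\inf\bar D+\frac{CKs}{\eps N}.
\]
Lemma~\ref{lem:refit} is deterministic, so it applies to $B_k=T_{\hat\alpha,\hat G}(R_k)$. It gives $D(\Sigma\|\hat\Sigma)\le\frac K{K-1}\bar D(\hat\alpha,\hat G)$.
\end{proof}

\subsection{Rates}\label{sec:rates}

Decompose $\mathbb C^M$ unitarily as $\bigoplus_\lambda\mathbb C^{m_\lambda}\otimes\mathbb C^{d_\lambda}$, where $G$ acts on the second factors by inequivalent irreducible representations. Put $m_G=\max_\lambda m_\lambda$. By Schur's lemma,
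\begin{equation}\label{eq:schur}
\PG(A)=\bigoplus_\lambda\Big(\frac1{d_\lambda}\sum_{j=1}^{d_\lambda}A_{\lambda j}\Big)\otimes I_{d_\lambda},
\end{equation}
where $A_{\lambda j}$ is the compression of $A$ to $\mathbb C^{m_\lambda}\otimes e_j$.

\begin{corollary}[Adaptation to an approximate symmetry]\label{cor:rate}
Under the hypotheses of Theorem~\ref{thm:oracle}, fix $G\in\cG$ with $N\ge Ct\,m_G/\eps$. With probability at least $1-3e^{-t}$,
\[
D(\Sigma\|\hat\Sigma)\le(1+\eps)^2\frac{K}{K-1}\,\Delta_G+\frac{Ct\,d_G}{N}+\frac{CK\big(\log(K|\cG|)+t\big)}{\eps N}.
\]
\end{corollary}

\begin{proof}
It suffices to show that $\bar D(1,G)\le(1+\eps)\Delta_G+Ctd_G/N$ with probability at least $1-2e^{-t}$. By \eqref{eq:module}, replacing $x$ by $\PG(\Sigma)^{-1/2}x$ changes neither side. It changes $z$ only by an orthogonal map, so (Q) is preserved. We may therefore assume $\PG(\Sigma)=I$. Then $2\Delta_G=\tr h(\Sigma)$. For $Y\in\AG$ with $Y\succeq I/2$, \eqref{eq:module} and $h(1/y)\le(y-1)^2/y$ give
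\begin{equation}\label{eq:pyth}
D(\Sigma\|Y)=\Delta_G+D(I\|Y)\le\Delta_G+\|Y-I\|_F^2 .
\end{equation}

\emph{Conditioning.} The real and imaginary parts of the vectors in $\mathbb C^{m_\lambda}\otimes e_j$ span a subspace of $\mathbb R^M$ of dimension at most $2m_G$. There are at most $M$ such subspaces. Apply \eqref{eq:op} to their images under $\Sigma^{1/2}$, with $s=t+\log(KM)$. With probability at least $1-e^{-t}$, every $V_k-\Sigma/2$ is nonnegative as a quadratic form on each subspace. By \eqref{eq:schur}, $\PG(V_k)\succeq I/2$ for all $k$.

\emph{Variance.} Let $U_1,\dots,U_{d_G}$ be an orthonormal basis of the symmetric matrices in $\AG$, and put $\Xi=\sum_iU_i\Sigma U_i$. Since $U_i^2\in\AG$, \eqref{eq:module} gives $\tr\Xi=d_G$. For a unit vector $v$, let $v_\lambda$ and $x_\lambda$ be the components of $v$ and $x$ in the $\lambda$th summand. By \eqref{eq:schur}, $\E\|x_\lambda\|^2=m_\lambda d_\lambda$, and
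\[
v^\top\Xi v=\E\sum_i(v^\top U_ix)^2\le\E\|\PG(vx^\top)\|_F^2\le\sum_\lambda\frac{\|v_\lambda\|^2\,\E\|x_\lambda\|^2}{d_\lambda}\le m_G .
\]
Also $\Sigma\preceq2I+(\Sigma-2I)_+$, and $\tr(\Sigma-2I)_+\le4\Delta_G$ by \eqref{eq:h}. Hence
\[
\sum_i\|\Sigma^{1/2}U_i\Sigma^{1/2}\|_F^2=\tr(\Xi\Sigma)\le2d_G+4m_G\Delta_G .
\]

\emph{Deviation.} We have $\|\PG(V_k)-I\|_F^2=\sum_i[\tr(U_i(V_k-\Sigma))]^2$. By \eqref{eq:bern} and $t\le N$, the $i$th trace has $L^{2t}$ norm at most $C\sqrt{t/N}\,\|\Sigma^{1/2}U_i\Sigma^{1/2}\|_F$. Minkowski's inequality in $L^t$, followed by Markov's inequality, gives
\[
\frac1K\sum_k\|\PG(V_k)-I\|_F^2\le\frac{Ct(d_G+m_G\Delta_G)}{N}
\]
with probability at least $1-e^{-t}$. Combine this with \eqref{eq:pyth}.
\end{proof}

\begin{remark}[The library term is necessary for the loss]\label{rem:fano}
Let $M\ge16$ and $N\ge\log M$, and let $\cG$ consist of the $M$ point stabilizers in the symmetric group. Each has $d_G=4$. Put $\tau^2=(\log M)/N$ and consider Gaussian data with covariance $\Sigma_j=I+\tau e_je_j^\top$, which is invariant under the $j$th group. Since $ND(\Sigma_j\|I)\le\frac14\log M$, Fano's inequality shows that any guess of $j$ is wrong with probability at least $1/2$ for some $j$. The Hellinger affinity between two of these laws is $2\sqrt{1+\tau}/(2+\tau)\le1-c\tau^2$, and $D$ dominates the squared Hellinger distance. So every estimator has, for some $j$, loss at least $c\log|\cG|/N$ with probability at least $1/2$.
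\end{remark}

\section{Discussion}\label{sec:discussion}

Fix $K$ and a confidence level, and take balanced folds. The results then describe three ranges of sample size.

\paragraph{Few-shot range.}
Once $N$ exceeds a multiple of $\log(M|\cG|)$, Theorem~\ref{thm:oracle} compares BMG with every blend in the library. If $O(M)\in\cG$, this includes every Ledoit--Wolf intensity. If $\Sigma$ is exchangeable within each of $p$ blocks and the corresponding group is in the library, then $m_G=p$ and $d_G\le p(p+3)/2$. For $N\gtrsim p+\log(M|\cG|)$ the loss is then $O((p^2+\log|\cG|)/N)$, whatever the block sizes and the condition number.

\paragraph{Intermediate range.}
Once $N\ge CM$, both the regret and the loss are $O(M^2/N)$ for every library. So no number of decoy groups can raise the loss above the order of the loss of the sample covariance.

\paragraph{Large-sample range.}
Once also $N\gg M^2/q$, the regret decays like $N^{-2}$. The proof of Theorem~\ref{thm:limit} shows that when all candidates are mismatched, BMG asymptotically selects the one whose calibrated regret is \emph{largest}. The regret counts the bias that shrinkage introduces and ignores the variance that it removes. For the same reason, the lower bounds of Theorem~\ref{thm:limit} are specific to BMG: the rule $\alpha=0$ has zero regret. The loss is the better criterion for comparing different estimators.

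\paragraph{Limitations.}
Theorem~\ref{thm:oracle} needs (Q), which is stronger than (S), and its benchmark is fitted on the training folds. Its remainder grows with $K$, so it does not cover leave-one-out. The factor $K/(K-1)$ is optimal in Lemma~\ref{lem:refit}, but we do not claim that it is optimal in the theorem. The loss bounds are stated in probability because, for discrete data, $\hat\Sigma$ can be singular with positive probability.

\section{Conclusion}\label{sec:conclusion}

The regret of BMG obeys a bound that is free of the library size. With balanced folds its rate is $N^{-2}$ at a fixed mismatched covariance and $M^2/N$ in the worst case, and both rates are attained. The matrix that BMG returns satisfies a Kullback--Leibler oracle inequality that remains valid far into the few-shot regime. For fixed $K$, choosing the group and the intensity together adds a remainder of order $\log(2|\cG|)/N$, and Remark~\ref{rem:fano} shows that no estimator can improve this order in general.

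\end{document}
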